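# On Real Stability and Leaf Separation in Phylogenetic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Jukes–Cantor (JC) model, any three leaves of a binary phylogenetic network satisfy the trinet inequality, with equality exactly when a single vertex separates them. We ask what this statement becomes on more leaves, and whether the inequality has a converse. We consider networks of arbitrary level under the equal-input models, which include JC.

Our first result attaches to each network a generating polynomial with one variable per leaf, and shows that it is a matching polynomial and hence real stable. On three leaves stability is the trinet inequality, and on four it is strictly stronger. It persists under the network multispecies coalescent.

Our second result gives the equality cases when there is no coalescent process. If branch lengths are positive and finite and mixing parameters are non-trivial, the largest multiplicity of a real zero is $n-s$, where $s$ is the least number of cuts at vertices that separate the $n$ leaves. Under a model with $\kappa$ states, $s$ is therefore fully identifiable among all networks, for every set of at most $\kappa$ leaves (four under JC).

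Our third result is a converse on three leaves under JC. If two of the pairwise distances are at most $\frac34\ln 2$, the trinet inequality and five linear inequalities characterize the distributions of networks, and level 2 suffices. This fails if the distance bound is dropped.

## 1. Introduction

A phylogenetic network records descent in a directed acyclic graph, so that a lineage may inherit from more than one parent. Each site of a sequence evolves on one of the trees displayed by the network, and we observe the resulting distribution of leaf-patterns. A feature of the network is *fully identifiable* in a class if two members of the class that differ in this feature never induce the same distribution, whatever their parameters.

Most identifiability results fix a restricted class. For level-1 networks there are generic results under many models [5, 11], and full results under the JC and Kimura models [4]. Certain level-2 networks and galled tree-child networks are treated in [9] and [1].

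Much less is known when the class consists of all networks. Under JC, the displayed quartets are fully identifiable in this generality [9]. Brits, Holtgrefe, van Iersel and Martin [4, Lemma 5.5] settled a conjecture of [9] by proving that any three leaves of a binary network satisfy the *trinet inequality*
$$Q=q_{\rm ACC}\,q_{\rm CAC}\,q_{\rm CCA}-q_{\rm TCG}^2\ \ge\ 0,$$
with equality exactly when the induced trinet has no non-trivial 3-blob. Their proof is an induction on reticulations that uses the symmetry of this particular polynomial.

The trinet inequality is thus a law obeyed by every network, and its equality case detects a vertex separating three leaves. *What is the corresponding law on $n$ leaves, and what does its equality case detect?* We answer this question for the equal-input models.

In Section 3 we show that the law is real stability of a polynomial $f_{\mathcal N}$, which we call the founder polynomial (Theorem 3.2). This holds for any number of leaves, any level and any vertex degrees, and also under the network multispecies coalescent (Proposition 3.3). It yields the trinet inequality, a new inequality on four leaves, and a sharp description of how often randomly sampled taxa can carry distinct states.

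In Section 4 we treat the equality cases, without a coalescent process. At every parameter value with positive finite branch lengths and non-trivial mixing parameters, the real zeros of $f_{\mathcal N}$ determine how many cuts at vertices are needed to separate the leaves (Theorem 4.3). This number is then fully identifiable among all networks, on sets with at most as many leaves as there are states (Corollary 4.4). The three-leaf case recovers the theorem of [4]. The four-leaf case distinguishes networks that have the same displayed quartets and the same trinets with non-trivial 3-blobs.

In Section 5 we ask which three-leaf JC distributions come from any network at all. Currie et al. [8] answered this for a single triangle. We answer it for arbitrary level when two of the pairwise distances are at most $\frac34\ln2\approx0.52$ substitutions per site (Theorem 5.1). For more distant taxa we prove that further constraints exist, but we do not determine all of them.

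Our tools come from elsewhere. The description of equal-input models by random partitions is standard [6], as is the translation of disjoint paths into matchings by splitting vertices. Stability of matching polynomials is due to Heilmann and Lieb [12]; see [7, 17] for uses of stability in matroid theory and particle systems. The structure of multiple zeros was developed in [10, 15, 16, 18]. For trees, Theorem 4.3 is a relative of the formula of Johnson and Leal Duarte [13] for maximum eigenvalue multiplicity.

## 2. Preliminaries

### 2.1. Phylogenetic Networks

A *network* $\mathcal N$ on a set $\mathcal X$ of $n\ge2$ taxa is a finite directed acyclic graph without parallel edges. It has a single source, the *root*, and its sinks, the *leaves*, are the elements of $\mathcal X$. Degrees are unrestricted. We use the terms *binary*, *level*, *blob*, *trinet* and *sunlet* as in [4]. For $\mathcal Y\subseteq\mathcal X$, we write $\mathcal N_{\mathcal Y}$ for the network induced by $\mathcal Y$ and its ancestors.

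**Definition 2.1.** Let $R$ and $U$ be sets of vertices of $\mathcal N$. Perform the following steps in order.

1. Delete all edges entering a vertex of $R$.
2. Delete every vertex that no longer has a directed path to a leaf.
3. Delete all edges leaving a vertex of $U$.

The pair $(R,U)$ *separates* $\mathcal N$ if the leaves lie in pairwise different connected components of the remaining graph. The *separation number* $s(\mathcal N)$ is the least value of $|R|+|U|$ over all separating pairs.

We call the elements of $R$ and $U$ *cuts*. In a binary network, putting a reticulation in $R$, or a tree vertex in $U$, disconnects its three edges from each other. So $s$ is a directed version of the vertex multiway cut number. Step 2 lets a single cut remove a whole stack of reticulations.

Taking $R$ to be all leaves but one gives $s(\mathcal N)\le n-1$. After Step 2, every remaining vertex descends from the root or from $R$. Hence
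$$U=\emptyset\quad\Longrightarrow\quad\text{at most }|R|+1\text{ components remain.}\tag{1}$$

**Example 2.2.** Let the root have children $1$ and $v_1$, and let $v_1\to v_2\to v_3\to v_4\to2$ be a path. Place leaves $3$ and $4$ below reticulations $h_3$ and $h_4$.

- In $\mathcal N_1$, the parents of $h_3$ are $v_1,v_4$, and those of $h_4$ are $v_2,v_3$.
- In $\mathcal N_2$, the parents of $h_3$ are $v_1,v_3$, and those of $h_4$ are $v_2,v_4$.

One cut in a binary network leaves at most three components, and $U=\{v_1,v_4\}$ separates $\mathcal N_1$. So $s(\mathcal N_1)=2$.

We claim that $s(\mathcal N_2)=3$. If two cuts sufficed, then $|R|\le1$ by (1). Step 2 can then only delete a vertex $h_i$ whose leaf lies in $R$. So each cut removes edges incident with a single vertex, and two vertices would meet all paths between leaves.

The cycle $v_1v_2h_4v_4v_3h_3$ gives four paths, which join consecutive leaves in the cyclic order $1,4,2,3$. To meet all four, the two vertices must lie on the pendant paths from the cycle to $1$ and $2$, or on those to $3$ and $4$. In the first case they miss the path $3,h_3,v_3,v_2,h_4,4$. In the second they miss the path from $1$ to $2$ through $v_1,\dots,v_4$. △

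### 2.2. Markov Models of Evolution

An *equal-input model* has $\kappa\ge2$ states and a strictly positive root distribution $\pi$. Along an edge $e$, the state is copied with probability $a_e$ and is otherwise redrawn from $\pi$. The JC model is the case in which $\kappa=4$ and $\pi$ is uniform, and $a_e$ is then the Fourier parameter of $e$.

Each non-root vertex independently inherits along one of its incoming edges, choosing $e$ with probability $\delta_e$. This is the displayed tree model. As in [4], we let $\Theta_0$ be the set of parameters with all $a_e\in(0,1)$ and all $\delta_e>0$.

It is convenient to use a slightly more general object. A *weighted DAG* is a finite directed acyclic graph with edge weights $w_e>0$ such that
$$\varepsilon_v:=1-\sum_{e\text{ entering }v}w_e\ \ge\ 0\qquad\text{for every vertex }v.$$
Its sinks are again called leaves. Each vertex $v$ independently selects an incoming edge $e$ with probability $w_e$, or selects none with probability $\varepsilon_v$. Following the selected edges upwards from a leaf traces its *lineage*, which ends at its *founder*.

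**Definition 2.3.** For a set $J$ of leaves, let $Z_J$ be the probability that the leaves in $J$ have pairwise distinct founders. The *founder polynomial* is
$$f(\xi)=\sum_{J\subseteq\mathcal X}Z_J\,\xi^J,\qquad \xi^J=\prod_{i\in J}\xi_i .$$

A network with parameters in $\Theta_0$ becomes a weighted DAG, with all $\varepsilon_v>0$, on setting $w_e=\delta_ea_e$. Conversely, every weighting of a network with all $\varepsilon_v>0$ arises in this way. We write $f_{\mathcal N}$ for the founder polynomial.

The leaf-pattern is generated by giving the founders independent states drawn from $\pi$ and copying them down the lineages. Let $D_J$ be the probability that the leaves in $J$ show pairwise distinct states. Then
$$D_J=c_{|J|}\,Z_J,\qquad c_k=k!\,e_k(\pi),\tag{2}$$
where $e_k$ is the elementary symmetric polynomial. So $Z_J$ is determined by the leaf-pattern distribution whenever $|J|\le\kappa$. Under JC we have $c_2=\frac34$, $c_3=\frac38$ and $c_4=\frac3{32}$.

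Under JC, a Fourier coordinate is the probability that the group labels sum to zero within each class of leaves sharing a founder. On three leaves we abbreviate
$$q_1=q_{\rm ACC},\quad q_2=q_{\rm CAC},\quad q_3=q_{\rm CCA},\quad t=q_{\rm TCG}.$$
Thus $q_i$ is the probability that the two leaves other than $i$ share a founder, and their JC distance is $-\frac34\ln q_i$. All three leaves share a founder with probability $t$. The other four partitions have probabilities
$$r_i=q_i-t\quad(i=1,2,3),\qquad r_0=Z_{123}=1-q_1-q_2-q_3+2t .\tag{3}$$

### 2.3. Stable Polynomials and Matchings

A real polynomial is *stable* if it is non-zero whenever all variables have positive imaginary part. By Hurwitz's theorem, each of the following operations preserves stability unless the result is identically zero: setting variables to real values, replacing variables by non-negative multiples of one variable, and taking limits in bounded degree. A non-zero real multi-affine polynomial is stable if and only if
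$$\Delta_{ij}f:=\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ \ge\ 0\quad\text{on }\mathbb R^n\text{, for all }i\ne j\tag{4}$$
[3, Theorem 5.6].

Let $H$ be an undirected graph with edge weights $w_e>0$ and vertex variables $x_v$. Its *matching polynomial* is
$$\mu(H)=\sum_{M}(-1)^{|M|}\prod_{e\in M}w_e\prod_{v\text{ not covered by }M}x_v,$$
where $M$ runs over the matchings of $H$. Observe that $\partial\mu(H)/\partial x_v=\mu(H-v)$.

**Theorem 2.4** (Heilmann and Lieb [12]). *The polynomial $\mu(H)$ is stable.*

Now give the $x_v$ real values, and let $m(H)$ be the multiplicity of $u=0$ as a root of $\mu(H)$ after each $x_v$ is replaced by $x_v+u$. In particular, $m(H)=0$ exactly when $\mu(H)\neq0$. A vertex $v$ is *essential* if $m(H-v)=m(H)-1$. We need the following analogue of the Gallai–Edmonds theorem.

**Theorem 2.5** (Ku and Wong [16]; see also [18]). *Let $C_1,\dots,C_r$ be the components of the subgraph induced by the essential vertices of $H$. Let $A$ be the set of non-essential vertices that have an essential neighbour. Then $m(H)=r-|A|$. Moreover, $m(C_j)=1$ and $m(C_j-v)=0$ for every $j$ and every $v\in C_j$.*

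## 3. Real Stability

### 3.1. Networks as Matching Polynomials

From a weighted DAG we build a bipartite graph $B$. For each vertex $v$, it has a *plain* vertex $v$ and a *starred* vertex $v^*$, joined by an edge of weight $1$. For each edge $e$ from a parent $u$ to a child $v$, it has an edge $uv^*$ of weight $w_e$. Plain vertices that are not leaves are called *inner*. We set
$$x_i=\xi_i\ \text{ for leaves }i,\qquad x_v=0\ \text{ for inner }v,\qquad x_{v^*}=-\varepsilon_v .\tag{5}$$

Every edge of $B$ has exactly one starred end. So for an induced subgraph $H$ with $k$ starred vertices, each term of $(-1)^k\mu(H)$ is a monomial in $\xi$ with a non-negative coefficient. In particular, terms never cancel.

**Lemma 3.1.** *For a weighted DAG with vertex set $V$, the substitution (5) gives $\mu(B)=(-1)^{|V|}f(\xi)$.*

*Proof.* Leaves have distinct founders exactly when their lineages are vertex-disjoint. Hence $Z_J$ is a sum over families of vertex-disjoint upward paths, one starting at each $i\in J$. Each path contributes the product of its edge weights, multiplied by $\varepsilon_v$ for its top vertex $v$.

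Given such a family, match $v^*$ with $u$ whenever a path steps from $v$ to its parent $u$. Match $v$ with $v^*$ whenever $v$ lies on no path. The uncovered vertices are the leaves in $J$ and the starred copies of the top vertices. This matching contributes $\xi^J$ times the weight of the family to $(-1)^{|V|}\mu(B)$.

Conversely, take a matching that covers all inner vertices, and let $J$ be its set of uncovered leaves. From each $i\in J$, repeatedly step from $v$ to the plain vertex matched with $v^*$, stopping when $v^*$ is uncovered. This produces disjoint upward paths.

Suppose that a plain vertex $v\notin J$ is not matched with $v^*$. Then it is matched with $c^*$ for a child $c$, and $c$ is not matched with $c^*$. Continuing downwards, we reach $J$ by acyclicity, so $v$ lies on one of the paths. The two constructions are therefore mutually inverse. □

**Theorem 3.2.** *The founder polynomial of every weighted DAG is stable. For every network under an equal-input model with parameters in $\Theta_0$, both $f_{\mathcal N}$ and $\sum_JD_J\xi^J$ are stable.*

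*Proof.* By Lemma 3.1, $f$ is, up to sign, a real specialization of $\mu(B)$, and $f(0)=1$. So the first statement follows from Theorem 2.4.

For the polynomial $\sum_JD_J\xi^J$, add a new source for each state $\sigma$, and join it to every old vertex $v$ by an edge of weight $\varepsilon_v\pi_\sigma$. In this weighted DAG the founder of a leaf is its state. Its founder polynomial is therefore $\sum_JD_J\xi^J$. □

### 3.2. Incomplete Lineage Sorting

In the *network multispecies coalescent*, each edge $e$ is a population of duration $\tau_e>0$, and a population of infinite duration lies above the root. Backwards in time, each pair of lineages in a population merges at rate one. At a reticulation, lineages choose incoming edges independently with probabilities $\delta_e$. Along the resulting gene tree, the state is redrawn from $\pi$ at rate $\nu_e>0$ in population $e$.

Two leaves *share a founder* if no redrawing occurs on the path between them in the gene tree. This defines $Z_J$ and $f_{\mathcal N}$, and (2) and (3) remain valid.

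**Proposition 3.3.** *Under the network multispecies coalescent with an equal-input model, $f_{\mathcal N}$ and $\sum_JD_J\xi^J$ are stable.*

*Proof.* Replace population $e$ by $\lceil L\tau_e\rceil$ generations of $L$ individuals, and the root population by $L^2$ such generations. Give each individual all members of the preceding generation as parents, with weights $\exp(-\nu_e/L)/L$. At a reticulation, divide this weight between the parent populations in the proportions $\delta_e$. Attach each leaf in the same way to the last generation of its population, and discard individuals that are ancestors of no leaf.

The result is a weighted DAG in which lineages follow the Wright–Fisher model, with independent stopping. As $L\to\infty$, the genealogy converges to the coalescent [14], and the stopping events converge to a Poisson process of rate $\nu_e$ on each lineage. Hence every $Z_J$ converges, and by (2) so does every $D_J$. Both polynomials are therefore limits of stable polynomials with constant term $1$. □

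### 3.3. Trinet and Quarnet Inequalities

The results of this subsection hold with or without the coalescent.

**Corollary 3.4.** *Under JC, any three leaves of a network satisfy $t^2\le q_1q_2q_3$, and any four leaves satisfy*
$$D_{134}\,D_{234}\ \ge\ 2\,D_{34}\,D_{1234}.\tag{6}$$

*Proof.* Set the variables of all other leaves to zero. On three leaves, (3) gives
$$\Delta_{12}f=q_3(1+\xi_3)^2-2t\,\xi_3(1+\xi_3)+q_1q_2\,\xi_3^2 .\tag{7}$$
This is non-negative on $\mathbb R$ exactly when $t^2\le q_1q_2q_3$.

On four leaves, the coefficient of $\xi_3^2\xi_4^2$ in $\Delta_{12}f$ is $Z_{134}Z_{234}-Z_{34}Z_{1234}$. It is non-negative by (4), and (2) turns this into (6). □

By (4), (7) and symmetry, stability on three leaves is equivalent to the trinet inequality. On four leaves it says more than the three-leaf marginals can.

**Example 3.5.** Choose a random partition of four leaves. Take a single class with probability $0.59$, each of the four partitions with class sizes $3$ and $1$ with probability $0.1$, and four singletons with probability $0.01$. Give the classes independent uniform nucleotides.

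Each triple has $q_i=0.79$ and $t=0.69$, so $Q>0$. By Theorem 5.1 below, each three-leaf marginal comes from a network. However, $Z_{134}=Z_{234}=Z_{1234}=0.01$ and $Z_{34}=0.21$, so (6) fails. No network induces the four-leaf distribution. △

For statistics that pool all leaves, stability gives a complete answer.

**Corollary 3.6.** *Consider a network on $n$ leaves under an equal-input model. Sample leaves independently from a probability vector $\omega$, and let $D_k$ be the probability that $k$ samples show pairwise distinct states. Then there is a probability vector $p\in\mathbb R^n$ such that*
$$D_k=(k!)^2\,e_k(\pi)\,e_k(p)\qquad\text{for all }k.$$
*Conversely, every sequence of this form is a limit of sequences obtained from networks on $n$ leaves and sampling vectors $\omega$.*

*Proof.* The polynomial $f_{\mathcal N}(u\omega)$ is real-rooted, has non-negative coefficients, and begins $1+u+\cdots$. It therefore equals $\prod_{i=1}^n(1+p_iu)$ for a probability vector $p$. By (2), $D_k$ is $k!\,c_k$ times its coefficient of $u^k$. For the converse, take $\omega=p$ and let the pendant edges become long, so that every $Z_J$ tends to $1$. □

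## 4. Full Identifiability of the Separation Number

In this section $\mathcal N$ is a network with parameters in $\Theta_0$, and there is no coalescent process. Since all $\varepsilon_v>0$, a matching in an induced subgraph of $B$ contributes a non-zero monomial exactly when it covers all inner vertices of that subgraph. We call such a matching *admissible*. For $\xi\in\mathbb R^n$, let
$$\operatorname{ord}_\xi f=\min\{|J|:\partial_Jf(\xi)\ne0\}$$
be the multiplicity of $\xi$ as a zero of $f$.

We first show that a separating pair forces a multiple zero.

**Lemma 4.1.** *There is a point $\xi\in\mathbb R^n$ with $\operatorname{ord}_\xi f_{\mathcal N}\ge n-s(\mathcal N)$.*

*Proof.* Let $(R,U)$ be a smallest separating pair, so that $U$ contains no leaf. Let $S$ be the set of vertices deleted in Step 2, and put
$$A=(U\setminus S)\cup\{v^*:v\in R\cup S\}.$$
Then $|A|\le s(\mathcal N)+|S|$.

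Every child of a vertex of $S$ lies in $R\cup S$, so the vertices of $S$ are isolated in $B-A$. Suppose that $uc^*$ is an edge of $B-A$, where $c$ is a child of $u$. Then $c\notin R\cup S$, hence $u\notin S$, and hence $u\notin U$. So the edge $uc$ survives all three steps of Definition 2.1. It follows that the leaves lie in $n$ different components of $B-A$.

Let $C$ be the component containing leaf $i$. Then $\mu(C)=\pm(\alpha+\beta\xi_i)$ with $\alpha,\beta\ge0$. If $\alpha>0$, some admissible matching of $C$ covers $i$, necessarily by the edge $ii^*$. Removing this edge leaves an admissible matching, so $\beta>0$. In every case we can choose a real $\xi_i$ with $\mu(C)=0$.

With these choices, $\mu$ vanishes on $n+|S|$ components of $B-A$, namely the leaf components and the vertices of $S$. Group the matchings of $B$ according to their edges incident with $A$. These edges meet at most $|A|$ components of $B-A$, and the sum over a group is divisible by the product of $\mu(C)$ over all the other components. So each group contributes a polynomial with at least $n+|S|-|A|\ge n-s(\mathcal N)$ factors that vanish at $\xi$. □

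The next lemma shows that no choice of parameters creates a zero of larger multiplicity.

**Lemma 4.2.** *Every point $\xi\in\mathbb R^n$ satisfies $\operatorname{ord}_\xi f_{\mathcal N}\le n-s(\mathcal N)$.*

*Proof.* Fix $\xi$ and give $B$ the real vertex weights (5). We apply Theorem 2.5 to the graphs $B-J$, where $J$ is a set of leaves. We call the components $C_j$ in that theorem *critical*.

**Claim 1.** *A critical component $C$ that contains no leaf is a single inner vertex.*

Suppose that $C$ contains a starred vertex $v^*$. Since $\mu(C-v^*)\ne0$, the graph $C-v^*$ has an admissible matching. This matching is also admissible in $C$. No leaf variable occurs in $\mu(C)$, and its terms do not cancel, so $\mu(C)\neq0$. This contradicts $m(C)=1$. Hence $C$ has only plain vertices, and it is a single vertex because it is connected. ◇

**Claim 2.** $\operatorname{ord}_\xi f_{\mathcal N}\le m(B)$.

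Suppose that $m(B-J)>0$ and that no leaf of $B-J$ is essential. By Claim 1 and Theorem 2.5, the essential vertices are inner, their neighbours all lie in $A$, and there are more than $|A|$ of them. Then no matching of $B-J$ covers all inner vertices. But the edges $vv^*$ with $v\notin J$ form such a matching.

So while $m(B-J)>0$, we can lower it by one by adding a leaf to $J$. Starting from $J=\emptyset$, we reach a set with $|J|=m(B)$ and $\mu(B-J)\ne0$. By Lemma 3.1, $\mu(B-J)=\pm\,\partial_Jf_{\mathcal N}(\xi)$. ◇

**Claim 3.** $m(B)\le n-s(\mathcal N)$.

Apply Theorem 2.5 to $B$. Let $\ell$ be the number of critical components that contain a leaf. By Claim 1, the other critical components form a set $S$ of inner vertices, and
$$m(B)=\ell+|S|-|A|.$$
All neighbours of $S$ lie in $A$. In particular, $v^*\in A$ for every $v\in S$. Let $U$ be the set of plain vertices in $A$, and let $R_0=\{v\notin S:v^*\in A\}$. Then $|R_0|+|U|=|A|-|S|$.

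Choose one leaf in each of the $\ell$ components. Let $R$ consist of $R_0$ together with the $n-\ell$ leaves not chosen. We show that $(R,U)$ separates $\mathcal N$.

The leaves not chosen become isolated in Step 1. Every child of a vertex of $S$ lies in $S\cup R_0$, and $S$ contains no leaf, so Step 2 deletes all of $S$. An edge $uc$ that survives all three steps thus has $u\notin U$ and $c\notin R_0\cup S$. It therefore gives an edge $uc^*$ of $B-A$.

Consequently, a surviving path between two chosen leaves lifts to a path in $B-A$, once we insert edges $vv^*$ where they are needed. This is impossible, because the critical components are components of $B-A$. Hence
$$s(\mathcal N)\le|A|-|S|+n-\ell=n-m(B).\qquad ◇$$

Claims 2 and 3 prove the lemma. □

Together, the two lemmas give our main result on the equality cases.

**Theorem 4.3.** *For every network $\mathcal N$ on $n$ leaves and every parameter value in $\Theta_0$,*
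$$\max_{\xi\in\mathbb R^n}\operatorname{ord}_\xi f_{\mathcal N}=n-s(\mathcal N).\qquad\square$$

**Corollary 4.4.** *Let $\mathcal N$ and $\mathcal N'$ be networks on $\mathcal X$, under an equal-input model with $\kappa$ states and with parameters in $\Theta_0$. If they induce the same leaf-pattern distribution, then $s(\mathcal N_{\mathcal Y})=s(\mathcal N'_{\mathcal Y})$ for every $\mathcal Y\subseteq\mathcal X$ with $2\le|\mathcal Y|\le\kappa$.*

*Proof.* By (2), both restricted networks have the founder polynomial $\sum_{J\subseteq\mathcal Y}D_J\xi^J/c_{|J|}$. Apply Theorem 4.3. □

We spell this out for JC. For binary networks, part (i) is the equality case of [4, Lemma 5.5].

**Corollary 4.5.** *Consider the JC model with parameters in $\Theta_0$.*

*(i) A network on three leaves has $Q=0$ if and only if deleting the edges leaving a single vertex separates its leaves. For a binary network, this means that it has no non-trivial 3-blob.*

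*(ii) A network on four leaves that can be separated by at most two cuts never induces the same distribution as one that cannot.*

*Proof.* By (1), the separation condition in (i) says that $s=1$. If it holds, then $f_{\mathcal N}$ has a real double zero. At this point (7) vanishes, so $Q=0$.

Conversely, if $Q=0$, the distribution is that of the three-leaf tree with pendant parameters $t/q_i\in(0,1)$. So $s=1$ by Corollary 4.4. In a binary network, a separating vertex is exactly a tree vertex whose three edges are cut edges, that is, a trivial 3-blob.

Part (ii) is a special case of Corollary 4.4. □

Part (ii) carries new information. The two networks of Example 2.2 both display exactly the quartets $13|24$ and $14|23$, and all their trinets have non-trivial 3-blobs. Their separation numbers differ, so their models are disjoint. More generally, take any trinet and add a hybrid leaf with parents on two different pendant edges. The resulting network, which may have any level, is distinguishable from every four-leaf network with $s=3$.

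**Remark 4.6.** A double zero of $f_{\mathcal N}$ is a singular point, so the hyperdeterminant of the $2\times\cdots\times2$ array $(Z_J)$ vanishes whenever $s(\mathcal N)\le n-2$. For $n=3$ this hyperdeterminant is the discriminant of (7), which is $-4Q$.

## 5. A Converse to the Trinet Inequality

In this section we work under JC on three leaves. A distribution that is invariant under permutations of the four states is determined by $(q_1,q_2,q_3,t)$.

**Theorem 5.1.** *Consider such a distribution, and suppose that at least two of $q_1,q_2,q_3$ are at least $\frac12$. The following are equivalent.*

*(a) It is induced by some network with parameters in $\Theta_0$.*

*(b) The numbers $t,r_0,r_1,r_2,r_3$ are positive, and $Q\ge0$.*

*(c) It is induced by a binary network of level at most 2 with parameters in $\Theta_0$.*

We first treat trees and triangles. The second part of the next lemma also follows from [8, Theorem 3.1].

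**Lemma 5.2.** *Let $(q_1,q_2,q_3,t)$ satisfy (b). If $Q=0$, it is induced by a tree. If $Q>0$ and $tr_0>r_3(r_1+r_2)$, it is induced by a 3-sunlet with leaf $3$ below the reticulation.*

*Proof.* If $Q=0$, use the pendant parameters $t/q_i$. In the second case, we have
$$t(1+q_3)-q_3(q_1+q_2)=tr_0-r_3(r_1+r_2)>0.$$
So the point $(q_3/t)(q_2,q_1)$ lies strictly below the line $y+z=1+q_3$. Since $Q>0$, it lies strictly above the hyperbola $yz=q_3$. The line of slope $-1$ through it therefore meets the hyperbola at two points $(\sigma_j,q_3/\sigma_j)$ with $q_3<\sigma_2<\sigma_1<1$. Hence there are $w_1,w_2>0$ with
$$w_1+w_2=t/q_3<1,\qquad q_2=\sum_jw_j\sigma_j,\qquad q_1=\sum_jw_jq_3/\sigma_j .$$
Take a path $1,v_1,v_2,2$ with edge weights $\sigma_1$, $\sigma_2/\sigma_1$ and $q_3/\sigma_2$, rooted on its middle edge. Attach leaf $3$ below a reticulation so that its lineage reaches $v_j$ with probability $w_j$. This sunlet has the required coordinates. □

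*Proof of Theorem 5.1.* Clearly (c) implies (a). In $\Theta_0$, all five founder partitions have positive probability, so (a) implies (b) by Corollary 3.4.

Assume (b). By Lemma 5.2 we may suppose that $Q>0$. Relabel the leaves so that $q_2\ge q_1\ge q_3$, which gives $q_1\ge\frac12$. Since $r_0>0$ and $(2q_1-1)(1-q_3)\ge0$,
$$2t>q_1+q_2+q_3-1\ge2q_1+q_3-1\ge2q_1q_3 .\tag{8}$$

For $\theta<1$ close to $1$, the point $(q_1/\theta,q_2/\theta,q_3/\theta^2,t/\theta^2)$ still satisfies (b), $Q>0$ and $t>q_1q_3$. We replace our point by this one, and restore the factors $\theta$ at the end.

For $0\le\lambda<1$, define
$$q_1^\lambda=q_1,\qquad q_2^\lambda=\frac{q_2-\lambda q_1}{1-\lambda},\qquad q_3^\lambda=\frac{q_3-\lambda}{1-\lambda},\qquad t^\lambda=\frac{t-\lambda q_1}{1-\lambda}.$$
The corresponding quantities (3) are
$$r_i^\lambda=\frac{r_i}{1-\lambda}\quad(i=0,1,2),\qquad r_3^\lambda=\frac{r_3-\lambda(1-q_1)}{1-\lambda}.$$
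The last of these vanishes at $\lambda^*=r_3/(1-q_1)$, and $0<\lambda^*<1$ because $1-q_1=r_0+r_2+r_3$. Moreover, $t-\lambda^*q_1=(t-q_1q_3)/(1-q_1)>0$. So all five partition probabilities are positive on $[0,\lambda^*)$, and only $r_3^\lambda$ tends to zero as $\lambda\to\lambda^*$.

If $Q^\lambda=0$ for some $\lambda\in(0,\lambda^*)$, choose that $\lambda$. Otherwise $Q^\lambda>0$ throughout the interval, and we choose $\lambda$ so close to $\lambda^*$ that $t^\lambda r_0^\lambda>r_3^\lambda(r_1^\lambda+r_2^\lambda)$. In either case, Lemma 5.2 gives a tree or sunlet on leaves $1',2',3$ that induces $(q^\lambda,t^\lambda)$.

Add a reticulation $h$ with parents $1'$ and $2'$, using the weights $1-\lambda$ and $\lambda$. Attach leaf $1$ below $h$ and leaf $2$ below $2'$, each by an edge of weight $\theta$. The new coordinates are
$$\theta q_1^\lambda,\qquad\theta\big((1-\lambda)q_2^\lambda+\lambda q_1^\lambda\big),\qquad\theta^2\big((1-\lambda)q_3^\lambda+\lambda\big),\qquad\theta^2\big((1-\lambda)t^\lambda+\lambda q_1^\lambda\big),$$
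which are those of the original distribution. Finally, suppress $1'$ and multiply the weights of its two edges. The weights entering $h$ now sum to less than $1$. The result is a binary network with at most two reticulations and parameters in $\Theta_0$. □

Level 2 is sometimes needed. A 3-sunlet with hybrid leaf $k$ satisfies $tr_0>r_k(r_i+r_j)$ [8, Theorem 3.1]. The triples in Example 3.5 violate this for every $k$, and they have $Q>0$.

The hypothesis on the $q_i$ in Theorem 5.1 cannot be dropped. The following argument is related to the density problems for tripartite graphs studied in [2].

**Proposition 5.3.** *Under JC, every network on three leaves satisfies*
$$\min(q_1,q_2,q_3)\le\tfrac14+2\sqrt{2t}.$$
*In particular, the point with $q_1=q_2=q_3=0.3$ and $t=10^{-4}$ satisfies (b) but is induced by no network.*

*Proof.* Draw the lineages $W_1,W_2,W_3$ independently of each other. By the path formula in the proof of Lemma 3.1, those indexed by $J$ are pairwise disjoint with probability $Z_J$. Let $K$ be the number of intersecting pairs. By (3),
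$$\Pr(K\ge2)\le\mathbb EK-1+\Pr(K=0)=2t.$$

Let $g_j(W)$ be the probability that $W_j$ meets a fixed path $W$. For $\{i,j,k\}=\{1,2,3\}$ we obtain $\mathbb E[g_j(W_i)g_k(W_i)]\le2t$. Hence $\mathbb E\min(g_j(W_i),g_k(W_i))\le\sqrt{2t}$.

Say that $W_i$ *prefers* whichever of $j$ and $k$ gives the larger value of $g$, with ties broken by a fixed rule. Let $p_{ij}$ be the probability that it prefers $j$. The probability that $W_i$ meets $W_j$ without preferring $j$ is at most $\sqrt{2t}$. Therefore
$$q_k\le p_{ij}p_{ji}+2\sqrt{2t}.$$
Since $p_{ij}+p_{ik}=1$, the three numbers $p_{ij}p_{ji}$ have product at most $4^{-3}$. So one of them is at most $\frac14$. □

## 6. Discussion

The trinet inequality is the three-leaf case of the stability of a matching polynomial, and tree-network distinguishability is the three-leaf case of a formula for its multiple zeros. Stability does not depend on the network and survives incomplete lineage sorting. So if a population distribution violates an inequality such as (6), no amount of reticulation or lineage sorting can account for it under JC. Another assumption must fail, such as the substitution model or the equality of rates across sites.

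Theorem 5.1 limits what three closely related taxa can reveal. Within its range, their JC leaf-patterns never require more than two reticulations. By Proposition 3.3, every coalescent distribution in this range is also matched exactly by a network of level at most 2 without a coalescent process.

Three questions remain open. First, Theorem 4.3 holds for every $n$, but (2) recovers $Z_J$ only when $|J|\le\kappa$. We do not know whether the separation number of five or more leaves is fully identifiable under JC.

Second, the general Kimura models have no description by founders, so our argument does not apply to them.

Third, the set of three-leaf distributions is undetermined for distant taxa. We conjecture that its closure is cut out by the weak forms of the inequalities in (b), together with
$$r_0^2+4tr(r+r_0)\ \ge\ 4r_1r_2r_3,\qquad r=\max(r_1,r_2,r_3).$$
We have not proved this inequality.
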